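# THE COST OF DISCRETE OBSERVATION FOR THE DRIFT OF A FRACTIONAL BROWNIAN MOTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For estimating the drift of a fractional Brownian motion, $N$ equally spaced observations are shown to be worth a continuous record of $N-a_H+o(1)$ steps. The constant $a_H$ is explicit and vanishes only at $H=1/2$. The same correction applies to every smooth trend. We also obtain four terms in the expansion of the variance of the exact maximum likelihood estimator, and a second order form of Adenstedt's theorem which needs no smoothness of the spectral density.

## 1. Introduction

Statistical theory for fractional noise is most explicit when a whole path is available, whereas data usually come on a grid. We compare the two situations in the model
$$Y_t=\mu t+\sigma B^H_t,\qquad t\ge0, \tag{1.1}$$
where $B^H$ is a fractional Brownian motion with known Hurst parameter $H\in(0,1)$.

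Let $\mathbf t=(h,\dots,Nh)'$ and $\mathbf Y=(Y_h,\dots,Y_{Nh})'$, and let $\Gamma_H$ be the covariance matrix of $B^H$ on this grid. Hu, Xiao and Zhang [8] studied the maximum likelihood estimator
$$\hat\mu_N=\frac{\mathbf t'\Gamma_H^{-1}\mathbf Y}{\mathbf t'\Gamma_H^{-1}\mathbf t},\qquad \operatorname{Var}\hat\mu_N=\frac{\sigma^2}{\mathbf t'\Gamma_H^{-1}\mathbf t},$$
and bounded its variance by $CN^{2H-2}$. Put
$$s=\tfrac12-H,\qquad \beta=1+2s,\qquad p=1+2H,$$
$$c_H=\Gamma(2H+1)\sin\pi H,\qquad \kappa=\frac{\Gamma(1+s)^2}{\Gamma(1+2s)\Gamma(2+2s)}.$$
By [11], the maximum likelihood estimator $\tilde\mu_T$ based on the path on $[0,T]$ is a multiple of $\int_0^T(t(T-t))^s\,dY_t$. Its variance is $\sigma^2c_H/(\kappa T^\beta)$.

Our question is: *how long a continuous record is worth exactly as much as the $N$ observations?* Define $\delta_N$ by
$$\operatorname{Var}\hat\mu_N=\operatorname{Var}\tilde\mu_{(N-\delta_N)h}. \tag{1.2}$$
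Thus $\delta_N$ is the number of steps lost by sampling, a deficiency in the spirit of Hodges and Lehmann [7]. It depends only on $N$ and $H$. It is nonnegative because the grid values are part of the path. We prove that $\delta_N$ converges to
$$a_H=H-\frac12+\frac1{2\pi}\int_0^\pi\frac{\log g_H(\lambda)}{\sin^2(\lambda/2)}\,d\lambda,\qquad g_H(\lambda)=\sum_{k\in\mathbb Z}\Big|\frac{2\sin(\lambda/2)}{\lambda+2\pi k}\Big|^{p}, \tag{1.3}$$
and we find the next two terms. The constant is not tied to linear drift. For every smooth trend, sampling acts to first order like the removal of $a_Hh/2$ units of time from each end of the record.

The leading term of $\operatorname{Var}\hat\mu_N$, which amounts to $\delta_N=o(N)$, is due to Adenstedt [1]. Later work on this term is surveyed in [5]. Grebenkov [6] observed a relative correction of order $1/N$ numerically. Chigansky and Kleptsyna [3] proved that the partial correlations of fractional Gaussian noise are $(H-\frac12)/n+O(n^{-2})$. Through the Szegő recursion this bounds $\delta_N$ when $H<1/2$, but it does not give a limit. Corrections of Fisher–Hartwig type are accessible by Riemann–Hilbert analysis [4] when the regular part of the spectral density is analytic. Here that part is $g_H$, which is not even $C^2$ for $H<1/2$.

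Boundary shifts of a similar kind are classical in first passage problems for random walks [2, 13]. In Section 3 we treat a finite sample as the intersection of a past and a future, an idea used for prediction by Inoue and Kasahara [9].

We now fix notation. On the unit circle, $z=e^{i\lambda}$, and $\int F$ means $\frac1{2\pi}\int_{-\pi}^\pi F\,d\lambda$. The Hardy space is $\mathcal H_+$ and its orthogonal complement is $\mathcal H_-$. For an even integrable $f>0$ let
$$\Sigma_N(f)=\Big(\int z^{j-k}f\Big)_{0\le j,k<N},$$
$$Q_N(f)=\mathbf 1'\Sigma_N(f)^{-1}\mathbf 1=\max_w\Big\{2w(1)-\int|w|^2f\Big\}, \tag{1.4}$$
where $w$ runs over the real polynomials of degree less than $N$. Put $f_0=|1-z|^{2s}$ and $f_H=f_0g_H$. The increments of $B^H$ on the grid have covariance matrix $c_Hh^{2H}\Sigma_N(f_H)$. Hence
$$\mathbf t'\Gamma_H^{-1}\mathbf t=c_H^{-1}h^\beta Q_N(f_H),\qquad Q_N(f_H)=\kappa(N-\delta_N)^\beta. \tag{1.5}$$

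Section 2 finds the limit of the deficiency for general stationary noise. Section 3 treats general trends and the higher order terms. Section 4 gives some numerical values.

## 2. Deficiency

In the first theorem $s$ may be any number greater than $-1/2$, with $\beta$, $\kappa$ and $f_0$ defined from $s$ as above.

**Theorem 2.1.** *Let $f=f_0g$ be even, integrable and positive almost everywhere. Define $\delta_N(f)$ by $Q_N(f)=\kappa(N-\delta_N(f))^\beta$. If*
$$\int_0^\pi\Big|g(\lambda)-\frac1{g(\lambda)}\Big|\,\frac{d\lambda}{\lambda^2}<\infty, \tag{2.1}$$
*then*
$$\lim_{N\to\infty}\delta_N(f)=a(f):=-s+\frac1{2\pi}\int_0^\pi\frac{\log g(\lambda)}{\sin^2(\lambda/2)}\,d\lambda. \tag{2.2}$$
*If $\log g$ has constant sign and the integral in (2.2) is infinite, then (2.2) holds with an infinite limit.*

In particular, when $\log g$ is bounded and of constant sign, (2.1) is necessary and sufficient for bounded deficiency.

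**Proof.** Put
$$\psi=\frac1{1-z},\qquad D_0=(1-z)^s,\qquad \Theta_0=z^ND_0/\overline{D_0},\qquad S\rho=\rho+\Theta_0\bar z\bar\rho .$$
Let $\mathcal M$ be the set of functions $D_0w$ with $w$ as in (1.4). Then $\mathcal M\subset\mathcal H_+\cap\Theta_0\mathcal H_-$.

*Step 1. The density $f_0$.* Adenstedt [1] proved that
$$Q_N(f_0)=\kappa\,\Gamma(N+\beta)/\Gamma(N), \tag{2.3}$$
and that the maximizer $w_0$ in (1.4) has coefficients proportional to
$$\frac{\Gamma(k+s+1)\Gamma(N-k+s)}{k!\,(N-1-k)!},\qquad 0\le k<N.$$
In terms of Gegenbauer polynomials this gives, by [15, (4.9.19) and (7.33.6)],
$$\frac{|w_0(z)|}{w_0(1)}=\frac{|C^{(s+1)}_{N-1}(\cos\frac\lambda2)|}{C^{(s+1)}_{N-1}(1)}\le C(N|\lambda|)^{-s-1}.$$
Let $K=D_0w_0$. Then $w(1)=\int D_0w\bar K$ for all $w$ in (1.4), and $\int|K|^2=w_0(1)=Q_N(f_0)$.

Let $\varphi_n$ be the orthonormal polynomials of $f_0$, and put $\varphi_n^*=z^n\overline{\varphi_n}$ and $\eta=\varphi_N(1)$. Since $w_0=\sum_{n<N}\varphi_n(1)\varphi_n$, we have
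$$\eta^2=Q_{N+1}(f_0)-Q_N(f_0)=\beta Q_N(f_0)/N. \tag{2.4}$$
The Christoffel–Darboux formula gives
$$K=\eta\psi\big(\varphi_N^*D_0-\Theta_0\overline{\varphi_N^*D_0}\big),$$
and Szegő's theorem gives $\varphi_N^*D_0\to1$ in $L^2$ (see [14, Theorems 2.2.7 and 2.4.1]). Therefore
$$|K/\eta|\le C|\psi|,\qquad K/\eta-S\psi\to0\ \text{ in measure}. \tag{2.5}$$

*Step 2. Two variational bounds.* For $v=g$ or $v=1/g$, define
$$\Phi(v,R)=\int\big[(v-1)(|K|^2+2\operatorname{Re}K\bar R)+v|R|^2\big].$$
Taking $D_0w=K+R$ in (1.4) yields
$$Q_N(f)\ge Q_N(f_0)-\Phi(g,R),\qquad R\in\mathcal M. \tag{2.6}$$
If instead $R\perp\mathcal M$, then $w(1)=\int D_0w\,\overline{(K+R)}$. Completing the square in (1.4) gives
$$Q_N(f)\le\int\frac{|K+R|^2}g=Q_N(f_0)+\Phi(1/g,R),\qquad R\perp\mathcal M. \tag{2.7}$$

Fix $\rho\in L^2((1+v)d\lambda)$. By (2.1), $\int|\psi|^2|v-1|<\infty$. By (2.5) and dominated convergence, we may therefore replace $K/\eta$ by $S\psi$ in $\eta^{-2}\Phi(v,\eta S\rho)$ with error $o(1)$. The terms which then contain $\Theta_0$ tend to zero by the Riemann–Lebesgue lemma. Hence
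$$\eta^{-2}\Phi(v,\eta S\rho)\to2\Psi(v,\rho), \tag{2.8}$$
where
$$\Psi(v,\rho)=\int\big[(v-1)(|\psi|^2+2\operatorname{Re}\psi\bar\rho)+v|\rho|^2\big].$$
The functional $\Psi(v,\cdot)$ is continuous on $L^2((1+v)d\lambda)$.

*Step 3. The choice of $\rho$.* Let $G$ be the outer function with $|G|^2=g$ and $G(0)>0$. Both $G$ and $1/G$ belong to $\mathcal H_+$. For $F=G^{\pm1}$ we claim that
$$\int|\psi|^2|F-1|^2\le\int|\psi|^2\big(|F|^2-1-\log|F|^2\big)<\infty. \tag{2.9}$$
This is the easy half of a formula of Richter and Sundberg [12]. If $P_r$ denotes the Poisson integral at $r\in(0,1)$, then
$$P_r\big[|F-F(r)|^2\big]=P_r\big[|F|^2-1\big]-\big(e^{P_r[\log|F|^2]}-1\big).$$
Divide by $1-r^2$ and let $r\uparrow1$. Since $|z-r|^2\ge r|z-1|^2$, dominated convergence applies on the right and also shows that $F(r)\to1$. Fatou's lemma on the left gives (2.9).

Now take $(v,F)=(g,1/G)$ or $(v,F)=(1/g,\bar G)$, and put $\rho=(F-1)\psi$. By (2.9), $\rho\in L^2((1+v)d\lambda)$. Since $v|F|^2=1$,
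$$\Psi(v,\rho)=\int|\psi|^2(2-2\operatorname{Re}F)=\int|\psi|^2\big(|F-1|^2+1-|F|^2\big)\le\int|\psi|^2\log v. \tag{2.10}$$

In the second case, Smirnov's theorem gives $(G-1)\psi\in\mathcal H_+$, so $\rho=-\bar z\,\overline{(G-1)\psi}\in\mathcal H_-$. Thus $S\rho\in\mathcal H_-+\Theta_0\mathcal H_+$, and $R=\eta S\rho$ is admissible in (2.7).

In the first case, $\rho/D_0$ is in the Smirnov class. The weight $f_0(1+g)$ and its logarithm are integrable. By Beurling's theorem, $\rho$ is a limit in $L^2((1+g)d\lambda)$ of functions $D_0w$ with $w$ a polynomial, which may be taken real by symmetry. For $N>\deg w$ we have $S(D_0w)=D_0(w+z^{N-1}\bar w)\in\mathcal M$. We use $R=\eta S(D_0w)$ in (2.6), let $N\to\infty$, and then let $D_0w\to\rho$.

By (2.8) and (2.10) the two bounds agree, and
$$\frac{Q_N(f_0)-Q_N(f)}{\eta^2}\to2\int|\psi|^2\log g=a(f)+s.$$
Together with (2.3) and (2.4), this gives $Q_N(f)=\kappa N^\beta\big(1-\beta a(f)/N+o(1/N)\big)$, which is (2.2).

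For the last assertion, truncate $\log g$ at $\pm n$ and replace it by $0$ on $|\lambda|\le1/n$. The resulting density satisfies (2.1). Since $\delta_N(f)$ is increasing in $f$, it remains to let $n\to\infty$. ∎

We return to the model (1.1).

**Theorem 2.2.**

1. *For every $H\in(0,1)$, $\delta_N\to a_H$.*
2. *The function $H\mapsto a_H$ is strictly convex, $a_{1/2}=0$, and $a_H>0$ for $H\ne1/2$.*
3. *If $H>1/2$, then $0\le\delta_N<H-\frac12$ for every $N\ge1$.*
4. *With $T=Nh$, where $h$ may depend on $N$ in any way,*
$$\sqrt N\,\frac{\hat\mu_N-\tilde\mu_T}{\sqrt{\operatorname{Var}\tilde\mu_T}}\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,(2-2H)a_H\big).$$

**Proof.** The function $g_H$ is continuous and positive, and $g_H-1=O(|\lambda|^{\min(p,2)})$ with $p>1$. So part 1 follows from Theorem 2.1 and (1.5).

Write $g_H=\sum_k\pi_k^{H+1/2}$, where the numbers $\pi_k=4\sin^2(\lambda/2)/(\lambda+2\pi k)^2$ sum to one. Then $a_{1/2}=0$. By Hölder's inequality, $\log g_H(\lambda)$ is strictly convex in $H$ for $0<\lambda\le\pi$. Since $a_H=\lim\delta_N\ge0$, part 2 follows.

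If $H>1/2$, then $g_H\le1$, so $Q_N(f_H)\ge\kappa\Gamma(N+\beta)/\Gamma(N)$. Kershaw's inequality [10] states that
$$\Gamma(x+1)/\Gamma(x+t)>(x+t/2)^{1-t}\qquad(x>0,\ 0<t<1).$$
With $x=N+\beta-1$ and $t=1-\beta$ it gives $Q_N(f_H)>\kappa(N+s)^\beta$. This is part 3.

Finally, $\tilde\mu_T$ has the least variance among linear unbiased estimators, so it is uncorrelated with $\hat\mu_N-\tilde\mu_T$. This difference is therefore a centered Gaussian variable with variance $\big((1-\delta_N/N)^{-\beta}-1\big)\operatorname{Var}\tilde\mu_T$. Part 4 follows. ∎

## 3. Expansion

Consider now the more general model
$$Y_t=\mu\int_0^tm(u)\,du+\sigma B_t^H$$
with $m$ known. Let $I_N(m)$ be $\sigma^2$ times the Fisher information about $\mu$ in $\mathbf Y$. The corresponding quantity for all increments of $Y$ within $[t_1,t_2]$ is
$$I(m;[t_1,t_2])=\sup_{\phi\in C_c^\infty(t_1,t_2)}\Big\{2\int_{\mathbb R} m\phi\,dt-\frac{c_H}{2\pi}\int_{\mathbb R}|\hat\phi(\xi)|^2|\xi|^{2s}d\xi\Big\}.$$
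Here $\hat\phi(\xi)=\int_{\mathbb R} e^{i\xi t}\phi(t)\,dt$, and the last term is the variance of $\int\phi\,dB^H$.

Throughout this section we fix $q$ with $2<q<\min(3,2+4H)$. Complex powers have their principal values.

**Theorem 3.1.** *Let $T$ be fixed, $h=T/N$ and $m\in C^\infty[0,T]$. Then*
$$I_N(m)=I\Big(m;\Big[\frac{a_Hh}2,\,T-\frac{a_Hh}2\Big]\Big)+O\big(h^{\min(2,\,1+2H)}\big).$$

**Theorem 3.2.** *In the model (1.1), with $M=N-a_H$,*
$$\delta_N=a_H-\frac{b_H}{M^{2H}}+\frac{(1-2H)(3-2H)}{24M}+O(N^{1-q}), \tag{3.1}$$
*where*
$$b_H=\frac{\zeta(1+2H)\,\Gamma(1-H)}{2H\,\pi^{1+2H}\,\Gamma(\frac12-H)\,\Gamma(\frac32-2H)},$$
*with the convention $1/\Gamma(0)=0$.*

By (1.2), this determines $\operatorname{Var}\hat\mu_N$ with relative error $o(N^{-2})$. It also shows that the exponent in Theorem 3.1 cannot be improved when $H\ne1/2$.

The proofs begin with a factorization. Say that $R\in\mathcal R$ if $|R^{(j)}(\lambda)|\le C_j|\lambda|^{q-j}$ for all $j\ge0$ and all small $\lambda\ne0$. Put $c_0=2\zeta(p)(2\pi)^{-p}$ and $\operatorname{sinc}x=(\sin x)/x$.

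**Lemma 3.3.** *Let $f$ be $f_0$ or $f_H$, let $a=a(f)$, and let $D$ be the outer function with $|D|^2=f$ and $D(0)>0$. Away from $\lambda=0$, $D(e^{i\lambda})$ is smooth and nonzero. Near $0$,*
$$D(e^{i\lambda})=(-i\lambda)^s\exp\big\{-ia\lambda/2+A(-i\lambda)^p+A'\lambda^2+R(\lambda)\big\}, \tag{3.2}$$
*with $A,A'$ real and $R\in\mathcal R$. For $f_0$ we have $A=0$. For $f_H$ we have $2A\cos(\pi p/2)=c_0$.*

**Proof.** For $f_0$, use $D_0=(-i\lambda)^se^{is\lambda/2}\operatorname{sinc}^s(\lambda/2)$.

For $f_H$ we have $D=D_0G$ with $|G|^2=g_H$. The first assertion holds because $\log g_H$ is smooth away from $0$. Near $0$,
$$\log g_H=p\log\operatorname{sinc}\frac\lambda2+\log\Big(1+|\lambda|^p\sum_{k\ne0}|\lambda+2\pi k|^{-p}\Big)=c_0|\lambda|^p-\frac{p\lambda^2}{24}+E(\lambda),$$
where $E\in\mathcal R$ is even.

Cut $E$ off smoothly and decompose it dyadically as $\sum_{n\ge0}2^{-nq}E_n(2^n\lambda)$. The $E_n$ are even, are supported in $\frac14\le|x|\le2$, and are bounded in every $C^j$. Their Hilbert transforms $\tilde E_n$ are odd, with $|\tilde E_n^{(j)}(x)|\le C_j(1+|x|)^{-1-j}$. So the $j$th derivative of $\tilde E_n(x)-x\tilde E_n'(0)$ is $O(|x|^{-j}\min(|x|^3,|x|))$. Since $1<q<3$, summing over $n$ shows that $\tilde E$ is a linear function plus an element of $\mathcal R$.

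The function
$$\log G(e^{i\lambda})-A(-i\lambda)^p+p\lambda^2/48-(E+i\tilde E)/2$$
extends analytically to the upper half-plane. On the real axis near $0$ it is continuous, odd and purely imaginary. By reflection it is analytic at $0$. This proves (3.2), apart from the value of the linear coefficient.

Since $\log g_H$ has a Hölder continuous derivative, $\log G$ is $C^1$ on the closed disc. We may therefore compute its derivative along the radius. The Poisson formula gives
$$y^{-1}\log G(e^{-y})\to\int|\psi|^2\log g_H=\frac{a+s}2\qquad(y\downarrow0).$$
So $G$ contributes $-i(a+s)\lambda/2$, while $D_0$ contributes $is\lambda/2$. ∎

Next we express the information as the norm of a projection. Suppose that $U,V$ are isometries into a Hilbert space and that $\mathsf L=U^*V$ is self-adjoint with $\|\mathsf L\|<1$. For a vector $F$, put
$$\mathsf A=\begin{pmatrix}1&\mathsf L\\ \mathsf L&1\end{pmatrix},\qquad \mathbf x=(U^*F,V^*F),\qquad \mathbf X=(X_1,X_2)=\mathsf A^{-1}\mathbf x.$$
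By the normal equations, the projection $K$ of $F$ onto $(\operatorname{ran}U+\operatorname{ran}V)^\perp$ satisfies
$$K=F-UX_1-VX_2,\qquad\|K\|^2=\|F\|^2-\langle\mathbf X,\mathbf x\rangle. \tag{3.3}$$

We apply this in $L^2(\mathbb R,d\xi/2\pi)$. Let $m$ be a real Schwartz function, and for $X\in L^2(0,\infty)$ set
$$F=(i\xi)^{-s}\hat m,\qquad\Theta=e^{i\xi}\frac{(-i\xi)^s}{(i\xi)^s},\qquad UX=\hat X(-\xi),\qquad VX=\Theta\hat X(\xi).$$

The complement of $\operatorname{ran}U+\operatorname{ran}V$ is the closure of $\{(-i\xi)^s\hat\phi:\phi\in C_c^\infty(0,1)\}$. Indeed, these functions lie in the complement by the Paley–Wiener theorem. Conversely, if $W$ lies in the complement, then $(-i\xi)^{-s}W=e^{i\xi}(i\xi)^{-s}\bar\Theta W$ is the Fourier transform of a distribution supported both in $[0,\infty)$ and in $(-\infty,1]$. Contracting and mollifying this distribution gives the required approximation.

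Since $\int_{\mathbb R} m\phi\,dt=\langle(-i\xi)^s\hat\phi,F\rangle$, it follows that
$$\mathcal J(m):=c_HI(m;[0,1])=\|K\|^2. \tag{3.4}$$

For $x>0$ and $r>0$ we have, in the sense of distributions,
$$\begin{aligned}
&\frac1{2\pi}\int_{\mathbb R} e^{i\xi x-i\pi s\operatorname{sgn}\xi}\,d\xi=\frac{\sin\pi s}{\pi x},\\
&\frac1{2\pi}\int_{\mathbb R} e^{i\xi x-i\pi s\operatorname{sgn}\xi}\big[(-i\xi)^r-(i\xi)^r\big]d\xi=\frac{\omega(r)}{x^{1+r}},
\end{aligned} \tag{3.5}$$
where $\omega(r)=\frac2\pi\Gamma(r+1)\sin\frac{\pi r}2\cos(\frac{\pi r}2-\pi s)$. Thus $\mathsf L$ has kernel $\sin(\pi s)/(\pi(1+t+u))$. Hilbert's inequality gives $\|\mathsf L\|\le|\sin\pi s|<1$, so (3.3) applies.

Let $\mathsf L_r$ be the operator with kernel $\omega(r)(1+t+u)^{-1-r}$, and put
$$\mathbf x_r=\big(U^*[(i\xi)^rF],\,V^*[(-i\xi)^rF]\big),$$
$$\Lambda_m(r)=\langle\mathbf X,\mathbf x_r\rangle+\langle\mathsf L_rX_2,X_1\rangle-\langle(-i\xi)^rF,F\rangle. \tag{3.6}$$
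All these inner products are real, and $\Lambda_m$ is analytic on $r>0$.

**Proposition 3.4.** *Let $f,a,A,A'$ be as in Lemma 3.3, and put $\varepsilon=1/(N-a)$. Let $m_k$ be the mean of $m$ over $[(k-\frac a2)\varepsilon,(k+1-\frac a2)\varepsilon]$, and let $\mathbf m=(m_0,\dots,m_{N-1})'$. Then*
$$\varepsilon^\beta\,\mathbf m'\Sigma_N(f)^{-1}\mathbf m=\mathcal J(m+A'\varepsilon^2m'')+2A\Lambda_m(p)\varepsilon^p+\mathcal J_2(m)\varepsilon^2+O(\varepsilon^q). \tag{3.7}$$
*The number $\mathcal J_2(m)$ is the same for $f_0$ and $f_H$. The coefficients and the error constant are bounded on bounded subsets of the Schwartz space.*

**Proof.** *Step 1. The discrete projection.* Put $m^\circ=\sum_{k\in\mathbb Z}m_kz^k$ and $\Theta_N=z^ND/\bar D$. We have
$$\{Dw:\deg w<N\}=\mathcal H_+\cap\Theta_N\mathcal H_-,$$
where complex polynomials are allowed. Indeed, $1/D\in\mathcal H_+$. So for $W$ in the intersection, $W/D$ is integrable and its Fourier coefficients vanish outside $[0,N-1]$. The other inclusion is immediate.

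Also $\sum w_km_k=\langle Dw,m^\circ/\bar D\rangle$. Hence $\mathbf m'\Sigma_N(f)^{-1}\mathbf m$ is the squared norm of the projection of $m^\circ/\bar D$ onto this intersection. We use (3.3) with the orthonormal systems $(z^{-1-j})_{j\ge0}$ and $(\Theta_Nz^j)_{j\ge0}$. The roles of $\|F\|^2$, $\mathbf x$ and $\mathsf L$ are then played by
$$\int\frac{|m^\circ|^2}f,\qquad\Big(\int\frac{m^\circ z^{j+1}}{\bar D},\ \int\frac{m^\circ z^{-N-j}}D\Big)_{j\ge0},\qquad(\gamma_{N+1+j+l})_{j,l\ge0}, \tag{3.8}$$
where $\gamma_n=\int z^nD/\bar D$.

We identify $\ell^2$ with a space of step functions by the isometry $(v_j)\mapsto\varepsilon^{-1/2}\sum v_j1_{[j\varepsilon,(j+1)\varepsilon)}$. Let $\Pi$ be the orthogonal projection of $L^2(0,\infty)$ onto this space.

*Step 2. The matrix.* By (3.2), near $0$,
$$D/\bar D=e^{-i\pi s\operatorname{sgn}\lambda-ia\lambda}\big(1+A[(-i\lambda)^p-(i\lambda)^p]+R_1\big),\qquad R_1\in\mathcal R.$$
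After a smooth cutoff, an element of $\mathcal R$ has Fourier transform $O(x^{-1-q})$. To see this, split it smoothly at $|\lambda|=1/x$ and integrate the outer part by parts four times. Frequencies away from $0$ contribute rapidly decreasing terms. So (3.5) gives
$$\gamma_n=\frac{\sin\pi s}{\pi(n-a)}+\frac{A\omega(p)}{(n-a)^{1+p}}+O(n^{-1-q}).$$

At the midpoints $t=(j+\frac12)\varepsilon$ and $u=(l+\frac12)\varepsilon$ we have $N+1+j+l-a=(1+t+u)/\varepsilon$. Compare midpoint values with cell means by Taylor's formula. Up to $O(\varepsilon^q)$ in Hilbert–Schmidt norm, the matrix in (3.8) equals $\Pi\mathsf L^\varepsilon\Pi$, where
$$\mathsf L^\varepsilon=\mathsf L+A\varepsilon^p\mathsf L_p+\varepsilon^2\mathsf L'$$
and $\mathsf L'$ has kernel $-\sin(\pi s)/(6\pi(1+t+u)^3)$. In particular its norm is at most $|\sin\pi s|+o(1)$, so (3.3) applies for large $N$.

*Step 3. The vectors.* By Poisson summation, uniformly for $|\lambda|\le\pi$ and for every $n$,
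$$m^\circ=\varepsilon^{-1}e^{-i(1-a)\lambda/2}\,\hat m(\lambda/\varepsilon)\operatorname{sinc}(\lambda/2)+O(\varepsilon^n).$$
By (3.2), on the same interval,
$$1/\bar D=(i\lambda)^{-s}e^{-ia\lambda/2}\big[(1-A'\lambda^2)(1-A(i\lambda)^p)+O(|\lambda|^q)\big].$$

Insert these in (3.8) and put $\lambda=\varepsilon\xi$. With $t=(j+\frac12)\varepsilon$, the exponential factors combine to $e^{i\xi t}$ in the first component and to $e^{-i\xi(1+t)}$ in the second. The factor $\operatorname{sinc}(\varepsilon\xi/2)$ turns the value at $t$ into the mean over the $j$th cell. The factor $1-A'\lambda^2$ replaces $m$ by $\tilde m=m+A'\varepsilon^2m''$.

Mark the objects built from $\tilde m$ with a tilde, and estimate the remainders by Parseval's identity. We find that $\varepsilon^{\beta/2}$ times the vector in (3.8) equals $\Pi\mathbf x^\varepsilon+O(\varepsilon^q)$ in norm, where
$$\mathbf x^\varepsilon=\tilde{\mathbf x}-A\varepsilon^p\mathbf x_p.$$
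The same substitution gives
$$\varepsilon^\beta\int\frac{|m^\circ|^2}f=\|\tilde F\|^2-2A\varepsilon^p\langle(-i\xi)^pF,F\rangle-\frac{\varepsilon^2}{12}\|\xi F\|^2+O(\varepsilon^q). \tag{3.9}$$

*Step 4. The inverse.* Form $\mathsf A^\varepsilon$ from $\mathsf L^\varepsilon$, and let $\mathbf X^\varepsilon=(\mathsf A^\varepsilon)^{-1}\mathbf x^\varepsilon$. The operators $\mathsf A^\varepsilon$ are uniformly bounded and uniformly positive for small $\varepsilon$. Up to $O(\varepsilon^q)$, the quantity to be subtracted from (3.9) is therefore
$$\max_{v=\Pi v}\big\{2\langle\mathbf x^\varepsilon,v\rangle-\langle\mathsf A^\varepsilon v,v\rangle\big\}
=\langle\mathbf X^\varepsilon,\mathbf x^\varepsilon\rangle-\min_{v=\Pi v}\langle\mathsf A^\varepsilon(\mathbf X^\varepsilon-v),\mathbf X^\varepsilon-v\rangle. \tag{3.10}$$
Since $q<\min(2p,4)$, a first order expansion of the inverse gives
$$\langle\mathbf X^\varepsilon,\mathbf x^\varepsilon\rangle=\langle\tilde{\mathbf X},\tilde{\mathbf x}\rangle-2A\varepsilon^p\big(\langle\mathbf X,\mathbf x_p\rangle+\langle\mathsf L_pX_2,X_1\rangle\big)-2\varepsilon^2\langle\mathsf L'X_2,X_1\rangle+O(\varepsilon^q).$$

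The operators $\mathsf L,\mathsf L_p,\mathsf L'$ map $L^2(0,\infty)$ boundedly into the Sobolev space $W^{2,2}(0,\infty)$. From $\mathbf X^\varepsilon=\mathbf x^\varepsilon-(\mathsf A^\varepsilon-1)\mathbf X^\varepsilon$ we get $\mathbf X^\varepsilon=\mathbf X+O(\varepsilon)$ in $W^{2,2}$. So $\mathbf e=(1-\Pi)\mathbf X^\varepsilon$ satisfies
$$\|\mathbf e\|^2=\frac{\varepsilon^2}{12}\|\partial_t\mathbf X\|^2+O(\varepsilon^3).$$
Moreover $\|(1-\Pi)(\mathsf A^\varepsilon-1)\|=O(\varepsilon)$. Taking adjoints gives $\|(\mathsf A^\varepsilon-1)\mathbf e\|=O(\varepsilon^2)$. As $\mathbf e$ is orthogonal to the step functions, the minimum in (3.10) is $\|\mathbf e\|^2+O(\varepsilon^3)$.

Subtracting (3.10) from (3.9), we obtain (3.7) with
$$\mathcal J_2(m)=\tfrac1{12}\big(\|\partial_t\mathbf X\|^2-\|\xi F\|^2\big)+2\langle\mathsf L'X_2,X_1\rangle.$$
Each estimate uses only finitely many Schwartz seminorms of $m$. ∎

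**Proof of Theorem 3.1.** Extend $m$ to an element of $C_c^\infty(\mathbb R)$. Put $\tau=T-a_Hh$ and $m_\tau(t)=m(a_Hh/2+\tau t)$. For large $N$ the functions $m_\tau$ form a bounded subset of the Schwartz space.

Apply Proposition 3.4 to $f_H$ and $m_\tau$. Since $h=\tau\varepsilon$, the entries of $\mathbf m$ are the means of $m$ over the intervals $[kh,(k+1)h]$. Hence
$$c_HI_N(m)=\tau^\beta\varepsilon^\beta\,\mathbf m'\Sigma_N(f_H)^{-1}\mathbf m=\tau^\beta\mathcal J(m_\tau)+O(h^{\min(p,2)}).$$
By scaling and translation, $\tau^\beta\mathcal J(m_\tau)=c_HI(m;[a_Hh/2,T-a_Hh/2])$. ∎

**Proof of Theorem 3.2.** Choose $m\in C_c^\infty(\mathbb R)$ equal to $1$ near $[0,1]$. Then $\mathbf m=\mathbf 1$ for large $N$. Since $\mathcal J$ depends only on values in $[0,1]$, the first term on the right of (3.7) is $\kappa$.

We first take $f=f_0$, so that $A=0$ and $\varepsilon=1/(N+s)$. Stirling's series gives
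$$\varepsilon^\beta\,\frac{\Gamma(N+\beta)}{\Gamma(N)}=1-\frac{\beta(\beta^2-1)}{24}\varepsilon^2+O(\varepsilon^4).$$
Comparing (2.3) with (3.7), we find
$$\mathcal J_2(m)=-\kappa\beta(\beta^2-1)/24. \tag{3.11}$$

It remains to compute $\Lambda_m(p)$, which we do by analytic continuation. Let $0<r<1$, and put $P=(-i\xi)^r$, $F_1=UX_1$ and $F_2=VX_2$. The functions $X_1,X_2$, extended by zero, are limits in $W^{r/2,2}(\mathbb R)$ of elements of $C_c^\infty(0,\infty)$. Thus $F_1$, $F_2$ and $K$ are square integrable with weight $|\xi|^r$, and (3.5) gives
$$\langle\mathsf L_rX_2,X_1\rangle=\langle PF_2,F_1\rangle-\langle PF_1,F_2\rangle.$$
By definition, $\langle\mathbf X,\mathbf x_r\rangle=\langle PF_1,F\rangle+\langle PF,F_2\rangle$. Using (3.3), we can rewrite (3.6) as
$$\begin{aligned}
\Lambda_m(r)&=\langle PF_2,F_1\rangle-\langle P(F-F_1),F-F_2\rangle\\
&=\langle PF_2,F_1\rangle-\langle P(K+F_2),K+F_1\rangle.
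\end{aligned}$$

The functions $(-i\xi)^{r/2}K$ and $(i\xi)^{r/2}F_1$ belong to the Hardy spaces of opposite half-planes, so $\langle PK,F_1\rangle=0$. The same argument applied to $\bar\Theta F_2$ and $\bar\Theta K$ gives $\langle PF_2,K\rangle=0$. Therefore
$$\Lambda_m(r)=-\langle PK,K\rangle=-\cos\frac{\pi r}2\cdot\frac1\pi\int_0^\infty\xi^r|K(\xi)|^2d\xi.$$

By the form of $\tilde\mu_1$ recalled in Section 1, $K=(-i\xi)^s\hat\phi$, where $\phi$ is the multiple of $(t(1-t))^s1_{(0,1)}$ with integral $\kappa$. Put $\nu=1-H$. Poisson's integral for the Bessel function and the duplication formula give
$$|K(\xi)|^2=\pi\beta\kappa\,J_\nu(\xi/2)^2/\xi,\qquad\xi>0.$$
The Weber–Schafheitlin formula [16, §13.41] states that for $0<r<1$,
$$\int_0^\infty x^{r-1}J_\nu(x)^2dx=W(r):=\frac{\Gamma(\frac{1-r}2)\,\Gamma(\nu+\frac r2)}{2\sqrt\pi\,\Gamma(1-\frac r2)\,\Gamma(\nu+1-\frac r2)}.$$
Hence
$$\Lambda_m(r)=-\beta\kappa\,2^r\cos(\pi r/2)\,W(r),\qquad0<r<1.$$
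The cosine cancels the poles of $W$ on $r>0$, so both sides are analytic there and the identity holds for all $r>0$. At $r=p$ we have
$$W(p)=\frac{\Gamma(-H)}{4\,\Gamma(\frac12-H)\,\Gamma(\frac32-2H)}.$$
For $f=f_H$ it follows that $2A\Lambda_m(p)=-\beta\kappa c_02^pW(p)=\beta\kappa b_H$.

Now (3.7) and (3.11) yield
$$Q_N(f_H)=\kappa M^\beta\Big(1+\frac{\beta b_H}{M^{p}}-\frac{\beta(\beta^2-1)}{24M^2}+O(M^{-q})\Big).$$
Take the power $1/\beta$, and use (1.5) and $\beta^2-1=(1-2H)(3-2H)$. This gives (3.1). ∎

The grids with $N$ and $N+1$ steps in $[0,T]$ are not nested for $N\ge2$, so it is not evident that the finer one is better. The expansion settles this for large $N$.

**Corollary 3.5.** *Let $H\ne1/2$. For all large $N$ we have $\delta_N<a_H$. For fixed $T=Nh$, the variance of $\hat\mu_N$ is eventually strictly decreasing in $N$.*

**Proof.** If $H<1/2$, then $b_H>0$ and the second term of (3.1) dominates the later ones. If $H>1/2$, the third term dominates the second term and the remainder, and it is negative. This proves the first claim.

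By (3.1), $\delta_{N+1}-\delta_N=o(1/N)$. So $\delta_N/N-\delta_{N+1}/(N+1)\sim a_HN^{-2}>0$. The variance is a constant multiple of $(1-\delta_N/N)^{-\beta}$, which proves the second claim. ∎

## 4. Computation

Table 1 compares $\delta_N$, obtained by solving the linear system in (1.4), with the three explicit terms of (3.1). The last column comes from numerical integration of (1.3). None of these values is used in the proofs.

**Table 1.** *The number of steps lost by sampling.*

| | $N=2$ | $N=3$ | $N=4$ | $N=6$ | $a_H$ |
|---|---|---|---|---|---|
| $H=0.25$, exact | 0.138 | 0.175 | 0.198 | 0.226 | 0.350 |
| $H=0.25$, by (3.1) | 0.135 | 0.175 | 0.199 | 0.226 | |
| $H=0.75$, exact | 0.066 | 0.070 | 0.073 | 0.076 | 0.081 |
| $H=0.75$, by (3.1) | 0.065 | 0.070 | 0.073 | 0.076 | |

In both cases the expansion is within about $10^{-3}$ of the exact value from three observations on. The table suggests that $\delta_N<a_H$ for every $N$ when $H\ne1/2$. We have proved this only for large $N$.

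## References

[1] R. K. Adenstedt, On large-sample estimation for the mean of a stationary random sequence, *Ann. Statist.* 2 (1974), 1095–1107.

[2] M. Broadie, P. Glasserman and S. Kou, A continuity correction for discrete barrier options, *Math. Finance* 7 (1997), 325–349.

[3] P. Chigansky and M. Kleptsyna, Asymptotic analysis of the finite predictor for fractional Gaussian noise, arXiv:2504.01562.

[4] P. Deift, A. Its and I. Krasovsky, Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities, *Ann. of Math.* 174 (2011), 1243–1299.

[5] M. S. Ginovyan, Asymptotic behavior of the variance of the BLUE for the mean of stationary processes, arXiv:2604.17705.

[6] D. S. Grebenkov, Optimal and sub-optimal quadratic forms for non-centered Gaussian processes, arXiv:1307.0185.

[7] J. L. Hodges and E. L. Lehmann, Deficiency, *Ann. Math. Statist.* 41 (1970), 783–801.

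[8] Y. Hu, W. Xiao and W. Zhang, Exact maximum likelihood estimator for drift fractional Brownian motion at discrete observation, arXiv:0904.4186. Journal version, with D. Nualart: *Acta Math. Sci. Ser. B* 31 (2011), 1851–1859.

[9] A. Inoue and Y. Kasahara, Explicit representation of finite predictor coefficients and its applications, *Ann. Statist.* 34 (2006), 973–993.

[10] D. Kershaw, Some extensions of W. Gautschi's inequalities for the gamma function, *Math. Comp.* 41 (1983), 607–611.

[11] I. Norros, E. Valkeila and J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, *Bernoulli* 5 (1999), 571–587.

[12] S. Richter and C. Sundberg, A formula for the local Dirichlet integral, *Michigan Math. J.* 38 (1991), 355–379.

[13] D. Siegmund, Corrected diffusion approximations in certain random walk problems, *Adv. Appl. Probab.* 11 (1979), 701–719.

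[14] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, Amer. Math. Soc., 2005.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

[16] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge Univ. Press, 1944.
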